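\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\codim}{\operatorname{codim}}

\begin{document}

\title{Sharp perturbation bounds for $A_{T,S}^{(2)}$ on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_{T,S}^{(2)}$ be a nonzero outer inverse with condition number $\kappa$. Suppose that $T$ and $S$ are moved by gaps $t$ and $s$, that $A$ is replaced by $A+E$, and put $\varepsilon=\|A_{T,S}^{(2)}\|\|E\|$. If $\kappa\ge4$ or $T$ is finite--dimensional, we prove that the perturbed inverse exists whenever $(1+t)(1+s)(\kappa+\varepsilon)<1+\kappa$, and that this condition cannot be weakened. We bound its norm and its error, and both bounds are attained. For $\kappa<4$ and arbitrary $T$ the same conclusions hold if also $\max\{t,s\}<4/(1+\sqrt{1+2\kappa})^2$. Some extra restriction is necessary when $\kappa<(1+\sqrt2)/2$. On Hilbert spaces we find the optimal condition and the optimal norm bound for every $\kappa$, and the optimal error bound when $E=0$.
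\end{abstract}

\section{Introduction}

The Moore--Penrose, Drazin, group and Bott--Duffin inverses are all outer inverses with prescribed range and kernel. A perturbation of such an inverse usually moves the two subspaces together with the operator. For matrices, perturbation bounds for outer inverses were given by Wei and Wu \cite{WW} and by Zhang and Wei \cite{ZW}, among others. For operators on Banach spaces, see the monograph of Xue \cite{Xue}.

Let $X,Y$ be complex Banach spaces and let $B(X,Y)$ be the space of bounded operators from $X$ to $Y$. We write $R(\cdot)$ for the range and $N(\cdot)$ for the kernel. Given $A\in B(X,Y)$ and closed subspaces $T\subset X$, $S\subset Y$, there is at most one $G\in B(Y,X)$ with
\begin{equation}\label{def}
GAG=G,\qquad R(G)=T,\qquad N(G)=S .
\end{equation}
It is denoted by $A_{T,S}^{(2)}$, and it exists exactly when $N(A)\cap T=\{0\}$ and $Y=AT\dotplus S$ with $AT$ closed (see \cite{DSW}). In that case $GA$ is an idempotent with range $T$, and $AG$ is an idempotent with range $AT$ and kernel $S$.

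Throughout the paper $G=A_{T,S}^{(2)}$ exists and is nonzero, $\bar A=A+E\in B(X,Y)$, and $T'\subset X$, $S'\subset Y$ are closed subspaces. With $\hat\delta$ the gap (see Section 2), we put
$$
\kappa=\|A\|\|G\|\ge1,\qquad t=\hat\delta(T,T'),\qquad s=\hat\delta(S,S'),\qquad \varepsilon=\|G\|\|E\| .
$$
Du and Xue \cite[Theorem 3.5]{DX1} proved that $\bar A_{T',S'}^{(2)}$ exists if
\begin{equation}\label{old}
t<\frac1{(1+\kappa)^2},\qquad s<\frac1{3+\kappa},\qquad \varepsilon<\frac{2\kappa}{(1+\kappa)(4+\kappa)},
\end{equation}
and that, with $\Delta_0=1-(1+\kappa)t-\kappa s-(1+s)\varepsilon$,
\begin{equation}\label{oldb}
\frac{\|\bar A_{T',S'}^{(2)}\|}{\|G\|}\le\frac{1+s}{\Delta_0},\qquad
\frac{\|\bar A_{T',S'}^{(2)}-G\|}{\|G\|}\le\frac{1+s}{\Delta_0}-1 .
\end{equation}
In \cite{DX2} they obtained bounds special to Hilbert spaces, assuming that $t,s<(1+\kappa)^{-2}$ and $\varepsilon<(1+\kappa)^{-1}$. Cao and Xue \cite{CX} carried the Banach space results over to Banach algebras, with the same radii for the two subspaces. Boasso \cite{Bo} studied the continuity and differentiability of $A_{T,S}^{(2)}$.

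Our aim is to find the largest admissible perturbations and the smallest possible bounds. Set
\begin{equation}\label{tau}
\Delta=1+\kappa-(1+t)(1+s)(\kappa+\varepsilon),\qquad
\tau(\kappa)=\begin{cases}\dfrac{4}{(1+\sqrt{1+2\kappa})^2},&1\le\kappa<4,\\[2mm] 1/\kappa,&\kappa\ge4.\end{cases}
\end{equation}
Then $1/(1+\kappa)<\tau(\kappa)\le1/\kappa$. Our main result, Theorem \ref{main}, contains the following statement.

\medskip
\emph{Suppose that $\Delta>0$. If $\kappa<4$ and $\dim T=\infty$, suppose also that $\max\{t,s\}<\tau(\kappa)$. Then $\bar A_{T',S'}^{(2)}$ exists and}
$$
\frac{\|\bar A_{T',S'}^{(2)}\|}{\|G\|}\le\frac{(1+t)(1+s)}{\Delta},\qquad
\frac{\|\bar A_{T',S'}^{(2)}-G\|}{\|G\|}\le\frac{(1+t)(1+s)}{\Delta}-1 .
$$

These hypotheses follow from \eqref{old}, and the bounds imply \eqref{oldb} (Remark \ref{comp}). For $\kappa\ge4$ or $\dim T<\infty$, the three radii in \eqref{old} grow to $1/\kappa$, $1/\kappa$ and $1$ when one perturbation acts alone. In these two cases the result is best possible: for all values of the parameters, $2\times2$ matrices attain both bounds when $\Delta>0$, and the inverse can fail to exist when $\Delta=0$ (Section 4).

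The difficult point is existence when $T$ has infinite dimension and codimension. The stability of complements under small gaps goes back to Gohberg and Markus \cite{GM} and Berkson \cite{Be}. In the form used in \cite{DX1,DX2,CX}, it allows the range of an idempotent $P$ to move by a gap less than $1/(1+\|P\|)$; see \cite[Theorem 11, p.~100]{Mu}. We replace this radius by $\tau(\|P\|)$, which is the optimal radius $1/\|P\|$ when $\|P\|\ge4$. The proof combines a homotopy with an inequality between the two one--sided gaps of arbitrary closed subspaces (Lemma \ref{asym}).

For $\kappa<(1+\sqrt2)/2$ we show that $\Delta>0$ alone does not imply existence in infinite dimensions. We do not know whether it does for $(1+\sqrt2)/2\le\kappa<4$, and we do not claim that $\tau(\kappa)$ is optimal for $\kappa<4$. Section 5 treats Hilbert spaces, where no such restriction arises, and improves \cite[Theorem 3.6]{DX2}.

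\section{Preliminaries}

For closed subspaces $M,L$ of a Banach space $Z$, let $\delta(M,L)$ be the least number $d\ge0$ such that $\dist(x,L)\le d\|x\|$ for all $x\in M$. The gap is $\hat\delta(M,L)=\max\{\delta(M,L),\delta(L,M)\}$. Let $M^\perp\subset Z^*$ be the annihilator of $M$. We need the following facts from \cite[Chapter IV, \S\S2, 4, 5]{Ka}.

\begin{proposition}\label{kato}
Let $M,L$ be closed subspaces of a Banach space $Z$.
\begin{enumerate}
\item[$(1)$] $\delta(M,L)=\delta(L^\perp,M^\perp)$.
\item[$(2)$] If $\delta(L,M)<1$ and $\dim M<\infty$, then $\dim L\le\dim M$.
\item[$(3)$] If $Z^*=M^\perp\dotplus L^\perp$, then $Z=M\dotplus L$.
\item[$(4)$] The index is constant along a norm continuous path of semi--Fredholm operators. In particular, if such a path consists of surjective operators and one of them is injective, then all are injective.
\end{enumerate}
\end{proposition}

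For subspaces of equal finite dimension, Kato \cite[Lemma 213]{Ka0} bounded each one--sided gap in terms of the other. The next lemma needs no assumption on the dimensions. It says that if one of the two gaps is small, then the other is either small or close to $1$.

\begin{lemma}\label{asym}
For all closed subspaces $M,L$ of a Banach space,
$$
\delta(L,M)\bigl(1-\delta(L,M)\bigr)\le\delta(M,L).
$$
\end{lemma}

\begin{proof}
We first show that for every $\gamma>1/2$ there is a finitely supported probability distribution $w$ on the positive integers with
\begin{equation}\label{w}
\|w-w*w\|_1\le\gamma,
\end{equation}
where $*$ is convolution. Let $n$ be even, let $w_k$ be the uniform distribution on $\{1,\dots,n^k\}$, and put $w=\frac1n\sum_{k=1}^nw_k$. A shift by at most $n^i$ changes $w_k$ by at most $2n^i/n^k$ in $\ell_1$. Hence $\|w_i*w_k-w_k\|_1\le2/n$ for $i<k$. For $i=k$ this norm is at most $2$. Therefore
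$$
\Bigl\|w*w-\sum_{k=1}^n\frac{2k-1}{n^2}\,w_k\Bigr\|_1\le\frac4n,\qquad
\|w-w*w\|_1\le\sum_{k=1}^n\frac{|n+1-2k|}{n^2}+\frac4n=\frac12+\frac4n .
$$
This gives \eqref{w} for large $n$.

Now put $a_0=\delta(M,L)$, $b_0=\delta(L,M)$, and suppose that $a_0<b_0(1-b_0)$. Then $0<b_0<1$ and
$$
D_0:=(1-a_0)(1-b_0)-\tfrac12a_0b_0>(1-b_0)\bigl(1-b_0+\tfrac12b_0^2\bigr)>0 .
$$
Take $a>a_0$, $b\in(b_0,1)$ and $\gamma>1/2$ so close to $a_0$, $b_0$ and $1/2$ that $D:=(1-a)(1-b)-\gamma ab>0$. The positive numbers $p=(1-b)/D$ and $q=\gamma a/D$ satisfy
\begin{equation}\label{pq}
p=1+ap+bq,\qquad q=\gamma ap+bq .
\end{equation}

Fix $w$ as in \eqref{w} and a unit vector $x\in L$. For a sequence $z=(z_j)_{j\in\mathbb Z}$ of vectors, write $(w*z)_j=\sum_{i\ge1}w(i)z_{j-i}$. We construct $x_j,l_j\in L$ and $m_j,y_j\in M$. For $j\le0$ let $x_j=x$ and $m_j=y_j=l_j=0$. For $j=1,2,\dots$ choose in turn
\begin{align*}
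x_j&=x-(w*l)_j, & &m_j\in M\ \text{ with }\ \|x_j-m_j\|\le b\|x_j\|,\\
y_j&=(w*y)_j+m_j, & &l_j\in L\ \text{ with }\ \|y_j-l_j\|\le a\|y_j\|.
\end{align*}
Put $u_j=y_j-l_j$ and $v_j=x_j-m_j$. For all $j\in\mathbb Z$ we then have
\begin{equation}\label{rec}
y_j=x+(w*u)_j-v_j,\qquad x_j=\bigl((w-w*w)*u\bigr)_j+(w*v)_j .
\end{equation}
The first identity is immediate. The second follows by substituting it in $x_j=x-(w*y)_j+(w*u)_j$.

These sequences are bounded. Indeed, let $c=\max\{1,1/(bq)\}$. The inequalities $\|y_j\|\le cp$ and $\|v_j\|\le cbq$ hold for $j\le0$. Suppose that they hold for all indices less than some $j\ge1$. Then \eqref{w}--\eqref{rec} give $\|x_j\|\le\gamma acp+cbq=cq$, so that $\|v_j\|\le cbq$ and $\|y_j\|\le1+acp+cbq\le cp$.

Let $p_*$ and $q_*$ be the upper limits of $\|y_j\|$ and $\|x_j\|$ as $j\to+\infty$. Since $w$ has finite support, \eqref{rec} yields
$$
p_*\le1+ap_*+bq_*,\qquad q_*\le\gamma ap_*+bq_* .
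$$
As $D>0$, it follows that $p_*\le p$ and $q_*\le q$.

Write $\langle z\rangle_n=\frac1n\sum_{j=1}^nz_j$. For bounded $z$ we have $\langle w*z\rangle_n-\langle z\rangle_n\to0$. Averaging the identity $x-(w*l)_j=x_j$ and the second identity of \eqref{rec}, we obtain
$$
x-\langle l\rangle_n=\langle v\rangle_n+o(1).
$$
The left side lies in $L$, and $\langle l\rangle_n+\langle u\rangle_n\in M$. Thus
$$
\dist(x,M)\le\dist(\langle l\rangle_n,M)+\dist(x-\langle l\rangle_n,M)\le\|\langle u\rangle_n\|+b\|\langle v\rangle_n\|+o(1),
$$
and so $\dist(x,M)\le ap+b^2q$. Taking the supremum over $x$ gives $b_0D\le a(1-b+\gamma b^2)$. In the limit, $b_0D_0\le a_0(1-b_0+\frac12b_0^2)$. But $b_0D_0=b_0(1-b_0)-a_0(b_0-\frac12b_0^2)$. Hence $b_0(1-b_0)\le a_0$, a contradiction.
\end{proof}

For an idempotent $P$ and $0\le\mu\le1$ put $U_\mu=P+\mu(I-P)$. This operator is invertible for $\mu>0$. The following lemma is proved by the usual successive approximations.

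\begin{lemma}\label{path}
Let $P\in B(Z,Z)$ be an idempotent with range $M$ and $\|P\|\le k$. Let $L$ be a closed subspace with $\delta(M,L)\le d<1/k$. Then
\begin{enumerate}
\item[$(1)$] $PL=M$. If $P|_L$ is injective, its inverse $J:M\to L$ satisfies
$$
\|Jy-y\|\le\frac{(1+k)d}{1-kd}\|y\|\qquad(y\in M).
$$
\item[$(2)$] For $0<\mu\le1$, we have $\delta(M,U_\mu L)\le a(\mu):=\dfrac{\mu d}{1-(1-\mu)kd}$. The function $a$ is nondecreasing, $a(1)=d$, and $a(\mu)\to0$ as $\mu\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $d_1\in(d,1/k)$, $\mu\in[0,1]$ and $y\in M$. Start with $z_0=y$. Given $z_j\in M$, choose $l_j=z_j+u_j\in L$ with $\|u_j\|\le d_1\|z_j\|$, and put $z_{j+1}=-(1-\mu)Pu_j\in M$. Then
$$
\|z_{j+1}\|\le(1-\mu)kd_1\|z_j\|,\qquad U_\mu l_j=z_j-z_{j+1}+\mu u_j .
$$
So the series $l=\sum l_j\in L$ and $u=\sum u_j$ converge, and
$$
U_\mu l=y+\mu u,\qquad \|u\|\le\frac{d_1\|y\|}{1-(1-\mu)kd_1}.
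$$
Letting $d_1\to d$ gives the estimate in (2); the properties of $a$ follow from $kd<1$. For $\mu=0$ we get $Pl=y$ and $l-y=(I-P)l=(I-P)u$, which gives (1).
\end{proof}

\begin{lemma}\label{compl}
Let $k\ge1$ and let $P\in B(Z,Z)$ be an idempotent with range $M$ and $\|P\|\le k$. Let $L$ be a closed subspace with $d=\hat\delta(M,L)<1/k$. Suppose that $d<\tau(k)$, or that $M$ has finite dimension or finite codimension. Then $Z=L\dotplus N(P)$.
\end{lemma}

\begin{proof}
By Lemma \ref{path}, $PL=M$, and hence $Z=L+N(P)$. It remains to show that $K=L\cap N(P)$ is zero. We may assume that $L\ne\{0\}$.

If $\dim M<\infty$, then $\dim L\le\dim M$ by Proposition \ref{kato} (2), so $K=\{0\}$. If $\codim M<\infty$, then $\codim L=\codim M-\dim K$. Also $\dim M^\perp\le\dim L^\perp$ by Proposition \ref{kato} (1) and (2). Again $K=\{0\}$.

Now let $d<\tau(k)$ and put $b(\mu)=\delta(U_\mu L,M)$. Since $\dist(U_\mu l,M)=\mu\dist(l,M)$, we have
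\begin{equation}\label{bmu}
b(\mu)=\sup_{l\in L,\ \|l\|=1}\frac{\mu\dist(l,M)}{\|U_\mu l\|}.
\end{equation}
On compact subsets of $(0,1]$ the denominators are bounded away from $0$ and Lipschitz in $\mu$, uniformly in $l$. So $b$ is continuous on $(0,1]$. We claim that there are $\mu_0\in(0,1]$ and $c\in(0,1)$ with
\begin{equation}\label{start}
b(\mu_0)\le c,\qquad a(\mu_0)<c(1-c).
\end{equation}
If $k\ge4$, then $d<1/4$, and we take $\mu_0=1$, $c=1/2$. If $k<4$, write $k=2\rho(1+\rho)$ with $0<\rho<1$, so that $\tau=\tau(k)=(1+\rho)^{-2}$. Take $\mu_0=\rho/(1+2\rho)$ and $c=1/(1+\rho)$. Direct computation gives
$$
1-(1-\mu_0)k\tau=\frac1{1+2\rho},\qquad 1-(1-\mu_0)(1+k)\tau=\frac{\mu_0}{1+\rho}.
$$
The first identity and $d<\tau$ give $a(\mu_0)<\mu_0\tau(1+2\rho)=c(1-c)$. For a unit vector $l\in L$ we have $\|(I-P)l\|\le(1+k)\dist(l,M)\le(1+k)\tau$. The second identity therefore gives
$$
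\|U_{\mu_0}l\|\ge1-(1-\mu_0)\|(I-P)l\|\ge\frac{\mu_0}{1+\rho},
$$
and $b(\mu_0)\le\tau(1+\rho)=c$ by \eqref{bmu}. This proves \eqref{start}.

By Lemmas \ref{asym} and \ref{path}, for $0<\mu\le\mu_0$ we have
$$
b(\mu)(1-b(\mu))\le a(\mu)\le a(\mu_0)<c(1-c).
$$
Thus $b$ omits the value $c$ on $(0,\mu_0]$, and by continuity $b<c$ there. Consequently $b(\mu)\le a(\mu)/(1-c)\to0$ as $\mu\to0$. Every $z\in K$ belongs to $U_\mu L$ for all $\mu>0$, because $U_\mu z=\mu z$. So $\dist(z,M)\le b(\mu)\|z\|\to0$, and $z\in M\cap N(P)=\{0\}$.
\end{proof}

\section{Main results}

We use the two conditions
\begin{itemize}
\item[$(C_T)$] $t<\tau(\kappa)$, or $T$ has finite dimension or finite codimension;
\item[$(C_S)$] $s<\tau(\kappa)$, or $S$ has finite dimension or finite codimension.
\end{itemize}
Both hold if $\dim T<\infty$, since then $\codim S=\dim T$. Both also hold if $\kappa\ge4$ and $\Delta>0$, since $\Delta>0$ implies $\kappa t<1$ and $\kappa s<1$. As in \cite{DX1}, we perturb $T$, $S$ and $A$ in turn.

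\begin{lemma}\label{LT}
Suppose that $\kappa t<1$ and that $(C_T)$ holds. Then $GA|_{T'}:T'\to T$ is invertible, $V=A_{T',S}^{(2)}$ exists, and
\begin{enumerate}
\item[$(1)$] $V=(GA|_{T'})^{-1}G$;
\item[$(2)$] $\|V-G\|\le\dfrac{(1+\kappa)t}{1-\kappa t}\|G\|$ and $\|V\|\le\dfrac{1+t}{1-\kappa t}\|G\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The idempotent $P=GA$ has range $T$ and norm at most $\kappa$. By Lemma \ref{compl}, $P|_{T'}:T'\to T$ has an inverse $J$. The operator $JG$ has range $T'$ and kernel $S$, and $(JG)A(JG)=J(PJ)G=JG$. This proves (1). The first estimate in (2) follows from Lemma \ref{path} (1), and it implies the second.
\end{proof}

The estimates in the next lemma are those of \cite[Lemma 3.2]{DX1}, where $s<1/(2+\kappa)$ is assumed. What is new is the range of $s$.

\begin{lemma}\label{LS}
Suppose that $\kappa s<1$ and that $(C_S)$ holds. Then $Y=AT\dotplus S'$, $W=A_{T,S'}^{(2)}$ exists, and
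\begin{enumerate}
\item[$(1)$] $W=GQ$, where $Q$ is the idempotent with range $AT$ and kernel $S'$;
\item[$(2)$] $\|W-G\|\le\dfrac{(1+\kappa)s}{1-\kappa s}\|G\|$ and $\|W\|\le\dfrac{1+s}{1-\kappa s}\|G\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The idempotent $(AG)^*$ has range $S^\perp$, kernel $(AT)^\perp$ and norm at most $\kappa$. Moreover $\hat\delta(S^\perp,S'^\perp)=s$. If $S$ has finite dimension or finite codimension, then $S^\perp$ has finite codimension or finite dimension. So Lemma \ref{compl} gives $Y^*=S'^\perp\dotplus(AT)^\perp$, and $Y=AT\dotplus S'$ by Proposition \ref{kato} (3). Since $G$ maps $AT$ bijectively onto $T$ and $AGQ=Q$, the operator $W=GQ$ satisfies \eqref{def} with $S'$ in place of $S$.

For $z\in S'$ we have $\|Gz\|\le\|G\|\dist(z,S)\le s\|G\|\|z\|$. Since $G-W=G(I-Q)$ and $Q=AW$, it follows that
$$
\|W-G\|\le s\|G\|\|I-AW\|\le s\|G\|\bigl(1+\kappa+\|A\|\|W-G\|\bigr).
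$$
This gives (2).
\end{proof}

The two lemmas cannot simply be composed, because the first step may increase the condition number and so decrease $\tau$. A second use of the path $U_\mu$ avoids this loss.

\begin{theorem}\label{TS}
Suppose that $\Delta_1=1+\kappa-\kappa(1+t)(1+s)>0$ and that $(C_T)$ and $(C_S)$ hold. Then $A_{T',S'}^{(2)}$ exists and
$$
\|A_{T',S'}^{(2)}\|\le h_2,\qquad\|A_{T',S'}^{(2)}-G\|\le h_2-\|G\|,\qquad\text{where }\ h_2=\frac{(1+t)(1+s)}{\Delta_1}\|G\| .
$$
\end{theorem}

\begin{proof}
We have $\kappa t<1$ and $\kappa s<1$, so Lemmas \ref{LT} and \ref{LS} apply. Put
$$
h_1=\frac{1+s}{1-\kappa s}\|G\|,\qquad\kappa_1=\|A\|h_1 .
$$
Then $\|W\|\le h_1$, $\|W-G\|\le h_1-\|G\|$ and $1-\kappa_1t=\Delta_1/(1-\kappa s)>0$. The idempotent $P_1=WA$ has range $T$ and norm at most $\kappa_1$.

Let $P=GA$, $U_\mu=P+\mu(I-P)$ and $J=(P|_{T'})^{-1}$. Consider the continuous path
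$$
\Phi_\mu=P_1U_\mu J\in B(T,T),\qquad0\le\mu\le1 .
$$
We have $\Phi_0=I$. For $\mu>0$, Lemma \ref{path} (2), applied to $P$, gives $\delta(T,U_\mu T')\le t<1/\kappa_1$. Then Lemma \ref{path} (1), applied to $P_1$, gives $P_1U_\mu T'=T$. So every $\Phi_\mu$ is surjective, and $\Phi_1=P_1J$ is invertible by Proposition \ref{kato} (4).

Thus $P_1|_{T'}:T'\to T$ has an inverse $J_1$. As in Lemma \ref{LT}, $A_{T',S'}^{(2)}=J_1W$. By Lemma \ref{path} (1),
$$
\|J_1W-W\|\le\frac{(1+\kappa_1)t}{1-\kappa_1t}\,h_1=\frac{1+t}{1-\kappa_1t}\,h_1-h_1=h_2-h_1 .
$$
Adding $\|W-G\|\le h_1-\|G\|$ gives the second estimate, which implies the first.
\end{proof}

The perturbation of the operator is handled by a Neumann series.

\begin{lemma}[{\cite[Lemma 3.4]{DX1}}]\label{LE}
Suppose that $H=A_{T',S'}^{(2)}$ exists, $\|H\|\le h$ and $h\|E\|<1$. Then $\bar A_{T',S'}^{(2)}$ exists and equals $(I+HE)^{-1}H$, and
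$$
\|\bar A_{T',S'}^{(2)}-H\|\le\frac{h^2\|E\|}{1-h\|E\|}=\frac{h}{1-h\|E\|}-h .
$$
\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that
$$
\Delta=1+\kappa-(1+t)(1+s)(\kappa+\varepsilon)>0
$$
and that $(C_T)$ and $(C_S)$ hold; these two conditions are automatic if $\kappa\ge4$ or $\dim T<\infty$. Then $\bar A_{T',S'}^{(2)}$ exists, and with $V,W$ as in Lemmas \ref{LT} and \ref{LS},
\begin{align*}
&(1)\quad\bar A_{T',S'}^{(2)}=V\,(I-AG+AW\bar AV)^{-1}AW;\\
&(2)\quad\|\bar A_{T',S'}^{(2)}\|\le\frac{(1+t)(1+s)}{\Delta}\,\|A_{T,S}^{(2)}\|;\\
&(3)\quad\frac{\|\bar A_{T',S'}^{(2)}-A_{T,S}^{(2)}\|}{\|A_{T,S}^{(2)}\|}\le\frac{(1+t)(1+s)}{\Delta}-1
=\frac{(1+\kappa)(t+s+ts)+(1+t)(1+s)\varepsilon}{\Delta}.
\end{align*}
\end{theorem}

\begin{proof}
Since $\Delta_1\ge\Delta>0$, Theorem \ref{TS} applies, and $1-h_2\|E\|=\Delta/\Delta_1>0$. By Lemma \ref{LE}, $\bar A_{T',S'}^{(2)}$ exists and
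$$
\|\bar A_{T',S'}^{(2)}-G\|\le\Bigl(\frac{h_2}{1-h_2\|E\|}-h_2\Bigr)+(h_2-\|G\|)=\frac{(1+t)(1+s)}{\Delta}\|G\|-\|G\| .
$$
This is (3), and (2) follows from it.

For (1), put $C=I-AG+AW\bar AV$. The operator $C$ is the identity on $S$, and on $AT$ it is the composition
$$
AT\xrightarrow{\ V\ }T'\xrightarrow{\ \bar A\ }\bar AT'\xrightarrow{\ AW\ }AT .
$$
The first map is bijective because $Y=AT\dotplus S$. The other two are bijective because $N(\bar A)\cap T'=\{0\}$, $Y=\bar AT'\dotplus S'$ and $AW=Q$. So $C$ is invertible and maps $AT$ onto $AT$. Hence $H=VC^{-1}AW$ has range $T'$ and kernel $S'$. Finally,
$$
H\bar AH=VC^{-1}(AW\bar AV)C^{-1}AW=VC^{-1}AW=H. \qedhere
$$
\end{proof}

\begin{remark}\label{comp}
Assume \eqref{old}. Then $t,s<1/(1+\kappa)<\tau(\kappa)$, so $(C_T)$ and $(C_S)$ hold. Moreover $\Delta_0>0$, and
$$
\frac{\Delta}{1+t}=\Delta_0+\frac{(1+\kappa)t^2}{1+t}.
$$
So Theorem \ref{main} applies. Its bounds agree with \eqref{oldb} when $t=0$ and are strictly smaller when $t>0$. This difference is of second order in $t$. The larger gain is in the set of admissible perturbations.
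\end{remark}

\section{Optimality of the results}

\begin{example}\label{ex1}
Let $\kappa\ge1$, $t,s\in[0,1]$ and $\varepsilon\ge0$ be given. Let $X=\ell_1^2$ and $Y=\ell_\infty^2$, so that the norm of a matrix in $B(X,Y)$ is the largest modulus of its entries. Put
$$
A=\begin{pmatrix}1/\kappa&-1\\-1&-1\end{pmatrix},\quad
E=-\frac\varepsilon\kappa\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
x=\begin{pmatrix}1\\t\end{pmatrix},\quad f=\begin{pmatrix}1\\s\end{pmatrix},
$$
and let $T=\mathbb Ce_1$, $S=\mathbb Ce_2$, $T'=\mathbb Cx$, $S'=N(f^{\top})$. Then $G=\kappa e_1e_1^{\top}$, $\|A\|=1$, $\|G\|=\kappa$ and $\|G\|\|E\|=\varepsilon$. In $\ell_1^2$ we have $\delta(T,T')=t$ and $\delta(T',T)=t/(1+t)$, so $\hat\delta(T,T')=t$. Passing to annihilators gives $\hat\delta(S,S')=s$ in the same way. Finally,
$$
f^{\top}\bar Ax=\frac1\kappa-t-s-ts-\frac\varepsilon\kappa(1+t)(1+s)=\frac\Delta\kappa .
$$
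If $\Delta=0$, then $\bar Ax\in S'$, and $\bar A_{T',S'}^{(2)}$ does not exist. If $\Delta>0$, then $\bar A_{T',S'}^{(2)}=(\kappa/\Delta)\,xf^{\top}$, which has norm $\kappa(1+t)(1+s)/\Delta$. So equality holds in Theorem \ref{main} (2). Equality also holds in (3), because $\|\bar A_{T',S'}^{(2)}-G\|\ge\|\bar A_{T',S'}^{(2)}\|-\|G\|$.
\end{example}

\begin{corollary}\label{exact}
Fix $\kappa\ge4$, $t_0,s_0\in[0,1]$ and $\varepsilon_0\ge0$. Consider all Banach spaces and all data with condition number $\kappa$ and with $t\le t_0$, $s\le s_0$, $\varepsilon\le\varepsilon_0$. Then $\bar A_{T',S'}^{(2)}$ exists for all these data if and only if
$$
(1+t_0)(1+s_0)(\kappa+\varepsilon_0)<1+\kappa .
$$
In that case the right sides of Theorem \ref{main} $(2)$ and $(3)$ at $(t_0,s_0,\varepsilon_0)$ are the best bounds valid for all these data. If only data with $\dim T<\infty$ are considered, the same holds for every $\kappa\ge1$.
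\end{corollary}

\begin{proof}
The bounds in Theorem \ref{main} increase with $t,s,\varepsilon$, and Example \ref{ex1} attains them. If the displayed inequality fails, then $\Delta=0$ at $\lambda(t_0,s_0,\varepsilon_0)$ for some $\lambda\in(0,1]$, and Example \ref{ex1} gives data for which the inverse does not exist.
\end{proof}

Taking $s=\varepsilon=0$, $t=1/\kappa$ and $P=GA$ in Example \ref{ex1} shows that the radius $1/k$ in Lemma \ref{compl} cannot be increased. The next example shows that the last assumption of Corollary \ref{exact} matters for small $\kappa$. The constant $2\sqrt2-2$ in it is known from Ostrovskii's work on the density characters of nearby subspaces; see the survey \cite{Os}.

\begin{example}\label{ex2}
Let $1\le\kappa<(1+\sqrt2)/2$ and $a=\sqrt2-1$, so that $1-a^2=2a$. Let $B$ and $F$ be the backward and forward shifts on $\ell_2$, so that $BF=I$. Give $X=\ell_2\oplus\ell_2\oplus\mathbb C$ and $Y=\ell_2\oplus\mathbb C$ the maximum norms. Put $A(y,z,\lambda)=(y,\lambda/\kappa)$, $E=0$, $S=S'=\{0\}$ and
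$$
T=\{(y,ay,\lambda):y\in\ell_2,\ \lambda\in\mathbb C\},\qquad T'=\{(aBz,z,\lambda):z\in\ell_2,\ \lambda\in\mathbb C\}.
$$
Then $G(y,\lambda)=(y,ay,\kappa\lambda)$, $\|A\|=1$ and $\|G\|=\kappa$. We have
\begin{align*}
(y,ay,\lambda)-(a^2y,aFy,\lambda)&=(2ay,\,a(y-Fy),\,0),\\
(aBz,z,\lambda)-(az,a^2z,\lambda)&=(a(Bz-z),\,2az,\,0).
\end{align*}
The subtracted vectors lie in $T'$ and in $T$ respectively, and the differences have norms at most $2a\|y\|$ and $2a\|z\|$. Hence $t\le2\sqrt2-2$ and $\Delta=1-\kappa t>0$. But $(0,e_1,0)\in N(A)\cap T'$, so $A_{T',S'}^{(2)}$ does not exist.
\end{example}

\section{The case of Hilbert spaces}

In this section $X$ and $Y$ are Hilbert spaces, $M^\perp$ is the orthogonal complement of $M$, and $P_M$ is the orthogonal projection onto $M$. We use the unitary dilation of Halmos \cite{Ha} and the theorem of Brown \cite{Br} that $\arcsin\hat\delta$ is a metric on closed subspaces. The dilation reduces the problem to oblique projections. For these, estimates in finite dimensions with one subspace held fixed were given by Wimmer \cite{Wi}. Put
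$$
\theta=\arcsin(1/\kappa),\quad\alpha=\arcsin t,\quad\beta=\arcsin s,\quad\theta'=\theta-\alpha-\beta,
$$
$$
\omega=\tfrac12\bigl|t+se^{i(\theta-\theta')}\bigr|+\tfrac12\bigl|t+se^{i(\theta+\theta')}\bigr|\le t+s .
$$

\begin{theorem}\label{hilb}
Let $X,Y$ be Hilbert spaces. If $\theta'>0$ and $\varepsilon<\kappa\sin\theta'$, then $\bar A_{T',S'}^{(2)}$ exists and
\begin{align*}
&(1)\quad\|\bar A_{T',S'}^{(2)}\|\le\frac{\|G\|}{\kappa\sin\theta'-\varepsilon};\\
&(2)\quad\frac{\|\bar A_{T',S'}^{(2)}-G\|}{\|G\|}\le\frac{\omega}{\sin\theta'}+\frac{\varepsilon}{\kappa\sin\theta'\,(\kappa\sin\theta'-\varepsilon)} .
\end{align*}
For all such values of $\kappa,t,s,\varepsilon$, equality is possible in $(1)$, and in $(2)$ if $\varepsilon=0$. If $\theta'\ge0$ and $\varepsilon=\kappa\sin\theta'$, the inverse may fail to exist.
\end{theorem}

\begin{proof}
By scaling, assume that $\|A\|=1$. The operator
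$$
U=\begin{pmatrix}A&(I-AA^*)^{1/2}\\(I-A^*A)^{1/2}&-A^*\end{pmatrix}:X\oplus Y\to Y\oplus X
$$
is unitary. Put $M=U(T\oplus0)$ and $F=S^\perp\oplus0$, and define $M',F'$ from $T',S'$ in the same way. Then $\hat\delta(M,M')=t$ and $\hat\delta(F,F')=s$.

The existence of $G$ is equivalent to the invertibility of $P_{S^\perp}A|_T:T\to S^\perp$, and then $G=(P_{S^\perp}A|_T)^{-1}P_{S^\perp}$. The operator $P_{S^\perp}A|_T$ is unitarily equivalent to $P_F|_M:M\to F$, whose adjoint is $P_M|_F$. Therefore, for $0<\varphi\le\pi/2$, the inverse exists with norm at most $1/\sin\varphi$ if and only if $\hat\delta(M,F)\le\cos\varphi$. The same holds for the primed spaces. So $\hat\delta(M,F)\le\cos\theta$, and Brown's theorem gives
$$
\arcsin\hat\delta(M',F')\le\alpha+(\pi/2-\theta)+\beta=\pi/2-\theta' .
$$
Thus $H=A_{T',S'}^{(2)}$ exists and $\|H\|\le1/\sin\theta'$.

Let $\Pi=(P_F|_M)^{-1}P_F$ be the idempotent with range $M$ and kernel $F^\perp$, and define $\Pi'$ likewise. Then $\Pi(y,x)=U(Gy,0)$ and $\Pi'(y,x)=U(Hy,0)$, so $\|H-G\|=\|\Pi'-\Pi\|$. For unit vectors $\xi,\eta$ we have
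\begin{equation}\label{split}
\langle(\Pi'-\Pi)\xi,\eta\rangle=\langle\Pi'\xi,(I-\Pi^*)\eta\rangle-\langle(I-\Pi')\xi,\Pi^*\eta\rangle .
\end{equation}
The four vectors on the right lie in $M'$, $M^\perp$, $F'^\perp$ and $F$ respectively. Call their norms $p,p',q,q'$, in this order. The modulus of \eqref{split} is at most $tpp'+sqq'$. From $\delta(M',F')\le\cos\theta'$ and $\delta(F,M)\le\cos\theta$ we get
\begin{equation}\label{ell}
p^2+q^2-2pq\cos\theta'\le1,\qquad p'^2+q'^2-2p'q'\cos\theta\le1 .
\end{equation}
The boundaries of these two ellipses in $\mathbb R^2$ are parametrized by
$$
(p,q)=\frac{\bigl(\sin(\varphi+\frac{\theta'}2),\,\sin(\varphi-\frac{\theta'}2)\bigr)}{\sin\theta'},\qquad
(p',q')=\frac{\bigl(\sin(\chi+\frac\theta2),\,\sin(\chi-\frac\theta2)\bigr)}{\sin\theta}.
$$
With $\sigma_\pm=(\theta\pm\theta')/2$, the quantity $2\sin\theta\sin\theta'\,(tpp'+sqq')$ then equals
$$
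\bigl[t\cos(\varphi-\chi-\sigma_-)+s\cos(\varphi-\chi+\sigma_-)\bigr]-\bigl[t\cos(\varphi+\chi+\sigma_+)+s\cos(\varphi+\chi-\sigma_+)\bigr].
$$
Since $\varphi-\chi$ and $\varphi+\chi$ vary independently, its maximum is $2\omega$. Hence $\|H-G\|\le\omega\|G\|/\sin\theta'$. Lemma \ref{LE} with $h=1/\sin\theta'$ now gives existence, (1) and (2).

For the remaining assertions let $A=I$ on $\mathbb C^2$ and write $e(\varphi)=(\cos\varphi,\sin\varphi)^{\top}$. Let $T,T',S,S'$ be spanned by $e(0)$, $e(\alpha)$, $e(\theta)$, $e(\theta-\beta)$ respectively. Then $\|G\|=\kappa$ and the gaps are $t$ and $s$. Put $n=e(\theta-\beta-\pi/2)$, a unit normal to $S'$, and $E=-(\varepsilon/\kappa)\,n\,e(\alpha)^{\top}$. Then
$$
n^{\top}\bar Ae(\alpha)=\sin\theta'-\varepsilon/\kappa .
$$
If this number is zero, the inverse does not exist. If it is positive, the norm of the inverse is its reciprocal, which is equality in (1).

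Finally let $\varepsilon=0$. Take real $p,q,p',q'$ on the boundaries of \eqref{ell} which maximize $tpp'+sqq'$. The vectors
$$
\xi=p\,e(\alpha)-q\,e(\theta-\beta),\qquad\eta=p'e(\pi/2)+q'e(\theta-\pi/2)
$$
have norm one. Identity \eqref{split}, applied to the idempotents $G$ and $H$, gives $\langle(H-G)\xi,\eta\rangle=tpp'+sqq'$. This is equality in (2).
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 3.6]{DX2} imply $r:=\varepsilon+\kappa(t+s)<1$. Whenever $r<1$, the subadditivity of the sine on $[0,\pi/2]$ gives $\theta'>0$ and $\kappa\sin\theta'\ge1-\kappa(t+s)>\varepsilon$. So Theorem \ref{hilb} applies, and it yields
$$
\frac{\|\bar A_{T',S'}^{(2)}\|}{\|G\|}\le\frac1{1-r},\qquad
\frac{\|\bar A_{T',S'}^{(2)}-G\|}{\|G\|}\le\frac{\varepsilon+\kappa(t+s)}{1-r}.
$$
The first inequality is the norm bound of \cite{DX2}. The second is the error bound of \cite{DX2} with the factor $(1+\sqrt5)/2$ in front of $\kappa(t+s)$ removed.
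\end{remark}

\end{document}
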